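# The Exact Size of a Recurrent Network that Reproduces a Generic Feedforward Network on Real-Valued Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-layer feedforward network that reads a window of a sequence can be reproduced by a recurrent network made of a functional component and a linear memory. We prove that this separation is optimal for generic tanh networks on real-valued sequences. Suppose the feedforward network has $H$ hidden units and satisfies a rational independence condition, which holds for almost all weights on any connectivity pattern. Then the least number of recurrent units that reaches every accuracy is exactly $H+\mu$, where $\mu$ is given by an explicit rank formula. The lower bound allows weights of any magnitude, stacked layers and time-varying weights. For almost every fully connected network, we also show that the separation is forced at this size. In any sufficiently accurate single-layer recurrent network with $H+\mu$ units, $H$ units copy the feedforward hidden units and the other $\mu$ have vanishing input weights. This confirms, at minimal size, a conjectured link between the gain of a unit and its role. The link can fail in slightly larger networks.

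## 1 Introduction

A feedforward network that sees the last $l$ items of a sequence needs no memory. A recurrent neural network (RNN) sees one item at a time, so it has to remember as well as compute. [Sperduti, 2015] showed how to turn the first kind of network into the second by giving the two jobs to different units. A functional component copies the feedforward hidden units, and a linear memory, realised by tanh units of very low gain, supplies their net inputs. That paper bounds the size of the resulting RNN from above. It ends by suggesting that RNNs in general are organised in this way, with high-gain units computing and low-gain units remembering. Linear Memory Networks [Bacciu *et al.*, 2019] adopt the separation as an architecture, and mixing linear with nonlinear units also helps in reservoir computing [Inubushi and Yoshimura, 2017].

This leaves two questions. Can an RNN save units by mixing the two jobs? Must an economical RNN separate them?

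For linear systems the minimal state dimension is a Hankel rank [Ho and Kalman, 1966]; see [Zhou *et al.*, 2026] for a recent finite-horizon treatment. A dimension argument of this kind accounts for the memory, but it does not show that the functional units cost anything extra. Identifiability theorems for tanh networks [Sussmann, 1992; Albertini and Sontag, 1993; Fefferman, 1994; Vlačić and Bölcskei, 2021; Grohs and Trödler, 2026] do count nonlinear units, but they concern networks with finite weights. Here the equivalence is reached only as some weights diverge, and such limits can behave differently [Gori *et al.*, 1998; Petersen *et al.*, 2021]. For example, a unit with output $\tanh(\zeta+\delta u)$ computes $\tanh\zeta$ and also stores a number $u$, which large weights may later recover.

We answer both questions for tanh networks whose inputs range over a real cube and whose error tends to zero.

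1. For a rationally independent feedforward network with $H$ hidden units, exactly $H+\mu$ recurrent units are needed (Theorem 3.1). For almost every fully connected network on items of dimension $a$, this is $H+(l-1)\min\{H,a\}$.
2. Suppose the weight vectors on the current item are nonzero and distinct up to sign. Then every sufficiently accurate single-layer RNN of any fixed size contains copies of the feedforward hidden units (Theorem 3.2).
3. For almost every fully connected network, all remaining units of a sufficiently accurate single-layer RNN of minimal size have vanishing input weights (Theorem 3.3). With $H+2a+3$ more units this can fail (Proposition 4.1).

As in [Macintyre and Sontag, 1993], we use the tameness of the real exponential field. It lets us replace a sequence of increasingly accurate RNNs by one RNN with formal series as weights. Ax's theorem then supplies a gradient in which the exponentials of the net inputs are independent variables. In this gradient, function and memory occupy different directions, and we can add their dimensions.

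## 2 Background

### 2.1 Feedforward and Recurrent Neural Networks

A sequence consists of items $\mathbf x_1,\dots,\mathbf x_T\in[-1,1]^a$, with $\mathbf x_t=\mathbf 0$ for $t\le0$. Let $\sigma=\tanh$. The feedforward network $\mathcal N_f$ computes

$$\ell_{h,t}=\sum_{j=0}^{l-1}\mathbf w_{h,j}^{\mathsf T}\mathbf x_{t-j},\qquad \zeta_{h,t}=b_h+\ell_{h,t},\qquad f_t=c_0+\sum_{h=1}^Hc_h\,\sigma(\zeta_{h,t}).$$

We assume that $c_1,\dots,c_H\neq0$ and that every unit has a nonzero input weight. The *delay* $d_h$ is the least $j$ with $\mathbf w_{h,j}\ne\mathbf 0$.

**Definition 2.1.** *$\mathcal N_f$ is* independent *if the linear forms $\ell_{h,t}$, with $h\le H$ and $t\ge l$, are linearly independent over $\mathbb Q$. It is* fully independent *if its $Hla$ input weights are linearly independent over $\mathbb Q$.*

The coefficient of $\mathbf x_s$ in $\sum q_{h,t}\ell_{h,t}$ is $\sum_{h,j}q_{h,s+j}\mathbf w_{h,j}$. So $\mathcal N_f$ is independent whenever its nonzero input weights are linearly independent over $\mathbb Q$. This holds for almost all weights on any connectivity pattern.

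An RNN with $n$ units computes

$$\mathbf z_t=\mathbf A\mathbf x_t+\mathbf B\mathbf y_{t-1}+\mathbf b',\qquad \mathbf y_t=\sigma(\mathbf z_t),\qquad o_t=\gamma_0+\boldsymbol\gamma^{\mathsf T}\mathbf y_t .$$

The initial state $\mathbf y_0$ is a parameter. We measure the *gain* of unit $i$ by the norm of the row $\mathbf A_i$. In a *general* RNN the parameters may also depend on $t$, and $z_{t,i}$ may include linear terms in $y_{t,j}$ for $j<i$. This covers stacked networks with $n$ units in total.

The *error* on a sequence is $\max_{t\le T}|o_t-f_t|$. Since $f_t$ is bounded, applying a final $\sigma$ to both outputs would change none of our results. Let $n^\star$ be the least $n$ such that, for all $T$ and $\epsilon>0$, some RNN with $n$ units has error at most $\epsilon$ on all sequences of length $T$.

We use a version of the pole argument from the identifiability literature cited above.

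**Lemma 2.1.** *Let the real pairs $(\alpha_h,\omega_h)$ have $\alpha_h\ne0$ and be distinct up to sign. If the $P_{h,k}$ are polynomials and the finite sum $\sum_{h,k}P_{h,k}(r)\,\sigma^{(k)}(\alpha_hr+\omega_h)$ is an entire function of $r$, then every $P_{h,k}$ is zero.*

*Proof.* We may assume $\alpha_h>0$. Among the indices with a nonzero polynomial, choose $h$ with $\alpha_h$ largest. Its terms have poles at $(-\omega_h+\mathrm i\pi m/2)/\alpha_h$ for odd $m$. Another index $h'$ shares such a pole only if $\alpha_{h'}/\alpha_h<1$ is a fraction with denominator $m$. For each $h'$ this happens for at most one prime $m$. So infinitely many poles are unshared, and the nonzero $P_{h,k}$ with largest $k$ vanishes at all of them, a contradiction. □

### 2.2 Transseries and Other Tools

We use the ordered exponential field $\mathbb T\supset\mathbb R$ of transseries [van den Dries *et al.*, 1997]; see [Aschenbrenner *et al.*, 2018] for a survey. Its elements are series $g=\sum_{\mathfrak m}g_{\mathfrak m}\mathfrak m$ with real coefficients. The monomials $\mathfrak m$ form an ordered multiplicative group. The support of $g$ is countable and reverse well-ordered, and any series supported inside it is again a transseries.

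Write $g=g_>+g_\circ+g_<$ for the purely infinite part, the constant coefficient and the infinitesimal part. Then

$$e^g=e^{g_>}\,e^{g_\circ}\sum_{k\geq0} g_<^k/k!,\tag{1}$$

where $e^{g_>}$ is a monomial. Any power series in finitely many infinitesimals can be summed, with finitely many contributions to each monomial. In particular

$$\sigma(z)=\sum_{k\ge0}\sigma^{(k)}(z_\circ)\frac{z_<^k}{k!}\ \ (z\text{ bounded}),\qquad \sigma(z)=1+2\sum_{k\ge1}(-1)^ke^{-2kz}\ \ (z>\mathbb R).\tag{2}$$

The derivatives of $\sigma$ have the termwise differentiated expansions.

We write $g\approx g'$ if $g-g'$ is infinitesimal. The *standard part* of a bounded $g$ is $g_\circ$. For a subspace $V\subseteq\mathbb T^N$, let $\operatorname{st}V$ be the real space of standard parts of its bounded vectors. Considering minors gives $\dim_{\mathbb R}\operatorname{st}V\le\dim_{\mathbb T}V$.

We also use the following published results.

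- **Transfer** [van den Dries *et al.*, 1997]. A first-order statement in $+,\cdot,<,\exp$ with real parameters holds in $\mathbb R$ if and only if it holds in $\mathbb T$.
- **O-minimality** [Wilkie, 1996; van den Dries, 1998]. For a definable family of sets there is an $N$ such that each member meets each line in at most $N$ intervals or points. Definable subsets of $\mathbb R^m$ are Borel.
- **Traces** [Marker and Steinhorn, 1994]. The real points of a set definable in $\mathbb T$ form a set definable in $\mathbb R$.
- **Ax's theorem** [Ax, 1971]. Let a field of characteristic zero have derivations $\partial_j$ with common constant field $C$. Let $g_1,\dots,g_N$ be $\mathbb Q$-linearly independent modulo $C$, and let $u_i\neq0$ satisfy $\partial_ju_i=u_i\partial_jg_i$. Then $C(g,u)$ has transcendence degree at least $N+\operatorname{rank}(\partial_jg_i)$ over $C$.
- **Rado's theorem** [Rado, 1942; Perfect, 1969]. Given finitely many finite nonempty sets $F_s$ of vectors, the largest rank obtained by choosing one vector from each is $\min_S\big(|S|+\operatorname{rank}\bigcup_{s\notin S}F_s\big)$.

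## 3 Theoretical Results

We first construct an RNN with $H+\mu$ units. We then develop the gradient, use it to prove the matching lower bound, and finally study the networks that attain the bound.

### 3.1 The Memory Size

For $s\geq1$, the vector $\mathbf v_{h,s}=(\mathbf w_{h,s},\dots,\mathbf w_{h,l-1},\mathbf 0,\dots)$ describes how $\zeta_{h,t+s}$ depends on $(\mathbf x_t,\mathbf x_{t-1},\dots)$. Let $\theta$ be the shift that drops the first block, so that $\theta\mathbf v_{h,s}=\mathbf v_{h,s+1}$. For $S\subseteq\{1,\dots,l-1\}$ put

$$M(S)=\operatorname{span}\{\mathbf v_{h,s}:\ s>d_h\text{ or }s\notin S\}.$$

**Definition 3.1.** *Let $M_k=M(\{1,\dots,k\})$. The* memory size *of $\mathcal N_f$ is $\mu=\min_{0\le k<l}(k+\dim M_k)$. Its* Hankel rank *is $\rho=\dim M_0$.*

If every unit reads the current item, then $\mu=\rho$. Otherwise it can pay to evaluate units early and store sums of their outputs, a form of retiming [Leiserson and Saxe, 1991].

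**Theorem 3.1.** *Every $\mathcal N_f$ satisfies $n^\star\le H+\mu$. If $\mathcal N_f$ is independent, then*

$$n^\star=H+\mu .$$

*More strongly, let $\mathcal N_f$ be independent, $T\ge(H+\mu+1)l$ and $\delta>0$. There is an $\epsilon>0$ such that every general RNN with fewer than $H+\mu$ units has error greater than $\epsilon$ outside a set of sequences of volume less than $\delta$.*

*Proof of the upper bound.* This is the construction of [Sperduti, 2015] with a minimal linear realisation and retiming. Let $k$ attain $\mu$, and put $k_h=\min\{k,d_h\}$. The space $M_k$ is spanned by the $\mathbf v_{h,s}$ with $s>k_h$, so it is $\theta$-invariant.

Let $\mathbf m_t$ collect the inner products of a basis of $M_k$ with $(\mathbf x_t,\mathbf x_{t-1},\dots)$. By invariance, $\mathbf m_t$ is linear in $\mathbf x_t$ and $\mathbf m_{t-1}$. The net input $\zeta_{h,t+k_h}$ is affine in the same variables, so one tanh unit can hold $y_{t,h}=\sigma(\zeta_{h,t+k_h})$. Add $k$ linear units

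$$u_{t,j}=u_{t-1,j+1}+\sum_{h:\,k_h=j}c_hy_{t-1,h}\qquad(1\le j\le k),$$

with $u_{t,k+1}=0$. Start from the state corresponding to an all-zero past. Then $f_t=c_0+u_{t,1}+\sum_{h:\,k_h=0}c_hy_{t,h}$.

Finally, implement each linear unit as $\beta\sigma(z/\beta)$, absorbing $\beta$ into the weights. As $\beta\to\infty$, the outputs converge uniformly for $t\le T$. □

The lower bound will need the fact that initial segments are the best choices of $S$.

**Lemma 3.1.** *$|S|+\dim M(S)\ge\mu$ for every $S$.*

*Proof.* Let $S$ be an inclusion-minimal minimiser, and put $M=M(S)$. Let $S'=S\cap(\{1\}\cup(S+1))$ and $S''=S\cup((S-1)\setminus\{0\})$. Then $|S'|+|S''|=2|S|$, and

$$M(S')\subseteq M+\theta M,\qquad M(S'')\subseteq M\cap\theta^{-1}M.$$

The dimensions of the two right-hand sides add to $2\dim M$, by rank–nullity for the map $M\to(M+\theta M)/M$ induced by $\theta$. Hence $S'$ is also a minimiser. So $S'=S$, which means that $S$ is an initial segment. □

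### 3.2 Ideal Networks and Their Gradient

Put $m=aT$. An *ideal network* is a general RNN with parameters in $\mathbb T$ that has the following property. For some infinitesimal $\epsilon>0$ and some cube $Q\subseteq[-1,1]^m$ with real vertices, its error is at most $\epsilon$ at every $\mathbb T$-valued point of $Q$.

**Lemma 3.2.** *Fix $n,T$ and $\delta>0$. Suppose that for every real $\epsilon>0$ some general RNN with $n$ units has error at most $\epsilon$ on a set of volume at least $\delta$. Then there is an ideal network with $n$ units.*

*Proof.* Let $Z_0$ be the set where the error is at most $\epsilon$, and let $Z_j=\{x:x+[0,c]\mathbf e_j\subseteq Z_{j-1}\}$. These sets meet each line in at most $N$ intervals, where $N$ does not depend on the weights, $\epsilon$ or $c$. Thus $\operatorname{vol}Z_j\ge\operatorname{vol}Z_{j-1}-2^{m-1}Nc$.

For $c=\delta/(mN2^m)$, the set $Z_m$ is nonempty, so $Z_0$ contains a cube of side $c$. Transfer this statement to $\mathbb T$ and take $\epsilon$ infinitesimal. The resulting cube contains one with real vertices. □

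Fix an ideal network. Let $K$ be the smallest subfield of $\mathbb T$ that contains the parameters of both networks, is closed under $\exp$, and contains, with each $g$, the coefficients of $g$ and the logarithms of its monomials. Both $K$ and $C=K\cap\mathbb R$ are countable. For $\xi\in\mathbb R^m$, let $E$ be the smallest subfield of $\mathbb R$ that contains $C$ and the coordinates of $\xi$ and is closed under $\exp$.

**Lemma 3.3.** *Almost every real $\xi\in Q$ has the following properties.*

*(G1) If $g_1,\dots,g_k\in E$ are $\mathbb Q$-linearly independent modulo $C$, then $\xi_1,\dots,\xi_m,e^{g_1},\dots,e^{g_k}$ are algebraically independent over $C$.*

*(G2) $\partial_j^ko_t(\xi)\approx\partial_j^kf_t(\xi)$ for every input coordinate $j$, every $k\ge0$ and every $t\le T$.*

*Proof.* (G1) There are countably many expressions built from $C$ and the coordinates by field operations and $\exp$. Each is analytic on its open domain. So, for almost every $\xi$, an expression that vanishes at $\xi$ vanishes near $\xi$. Then $E$ is a field of germs and carries the derivations $\partial_j$. Its constant field is $C$, since a constant germ can be evaluated at a nearby rational point.

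Choose a list $g'_1,\dots,g'_N$ in $E$ that starts with the coordinates of $\xi$, contains the given elements, and satisfies $g'_i\in C(\xi,e^{g'_1},\dots,e^{g'_{i-1}})$. Delete each entry that is a rational combination of earlier ones modulo $C$. The remaining entries $g'$ are algebraic over $C(\xi,e^{g'})$. By Ax's theorem, whose rank term is $m$ here, $\xi$ and the $e^{g'}$ are algebraically independent over $C$. A rational change of basis modulo $C$ preserves the algebraic closure, which gives (G1).

(G2) The case $k=0$ is the hypothesis. For $k\ge1$, let $Y\subseteq Q$ be the set where $|\partial_j^k(o_t-f_t)|>\sqrt\epsilon$. Suppose $Y$ contains a segment of length $L$ in direction $j$. The mean value theorem for a $k$-th finite difference gives $(L/(k+2))^k\sqrt\epsilon\le2^k\epsilon$, so $L$ is infinitesimal.

Hence $Y$ has finitely many real points on each line in that direction. Its real points form a definable set, which is null by Fubini's theorem. There are countably many triples $(j,k,t)$. □

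From now on all variables are evaluated at one such $\xi$. We use the following notation.

- The *class* $[g]$ is the image of $g$ in the rational vector space $\mathbb T/(K+\text{infinitesimals})$. For a linear form $\ell$, we write $[\ell]$ for $[\ell(\xi)]$.
- $\mathcal Z$ is the rational span of all $z_{t,i}$ and $\zeta_{h,t}$, and $R=[\mathcal Z]$.
- $U_t$ and $U'_t$ are the rational spans of the $[z_{s,i}]$ with $s\ge t$ and with $s\le t$, respectively.
- $X$ is the space of real linear forms in the inputs. Its subspaces $X_{\le t}$ and $X_{>t}$ involve only the indicated times.

The gradient takes values in the finite-dimensional space $\mathcal G=X\oplus(R\otimes_{\mathbb Q}\mathbb R)$, with scalars extended to $\mathbb T$. Note that $\ell$ and $[\ell]$ lie in different summands.

**Lemma 3.4.** *There is a derivation $\nabla:\mathbb T\to\mathcal G\otimes\mathbb T$ with the following properties, where $\lambda(z)=\nabla e^z/e^z$.*

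*(a) $\nabla K=0$, and every monomial of $\nabla g$ occurs in $g$. In particular, $g\approx g'$ implies $\nabla g\approx\nabla g'$.*

*(b) $\nabla\ell(\xi)=\ell$ for every linear form $\ell$ with coefficients in $C$.*

*(c) $\lambda(z)=[z]+(\nabla z)_<$ for $z\in\mathcal Z$.*

*(d) $\lambda(z)=\nabla z$ if $z\in\mathcal Z$ and $[z]=0$.*

*(e) For $s\le t$, both $\nabla z_{s,i}$ and $\lambda(z_{s,i})$ lie in the $\mathbb T$-span of $X_{\le t}$ and $U'_t$.*

*Proof.* A linear functional on $\mathcal G$ is a pair $(u,\Phi)$, with $u\in\mathbb R^m$ and $\Phi:R\to\mathbb R$ linear over $\mathbb Q$. We build one derivation $D$ of $\mathbb T$ for each member of a basis of functionals, and take these as the coordinates of $\nabla$.

Extend $\Phi$ to a $\mathbb Q$-linear map on $\mathbb T$ that vanishes on $K$ and on infinitesimals. By (G1), there is a derivation $d$ of the field $\mathbb R$ with

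$$dC=0,\qquad d\xi_j=u_j,\qquad de^g=\Phi(g)e^g$$

for $g$ in a rational basis of $E$ modulo $C$. The last identity then holds for all $g\in E$ by $\mathbb Q$-linearity. Define

$$D\Big(\sum g_{\mathfrak m}\mathfrak m\Big)=\sum\big(dg_{\mathfrak m}+\Phi(\log\mathfrak m)\,g_{\mathfrak m}\big)\mathfrak m .$$

This is a derivation that commutes with infinite sums. Properties (a) and (b) follow from the definitions.

The transseries with coefficients in $E$ form a field closed under $\exp$, which therefore contains $\mathcal Z$. For $z\in\mathcal Z$, equation (1) gives

$$De^z/e^z=\Phi(z_>)+\Phi(z_\circ)+Dz_<=\Phi(z)+(Dz)_<.$$

This is (c). If $z=\kappa+g$ with $\kappa\in K$ and $g$ infinitesimal, then $e^\kappa\in K$ and $De^g=e^gDg$, which gives (d). Property (e) follows from (a)–(c) by induction over the units. □

The map $\lambda$ is $\mathbb Q$-linear, and $\nabla\sigma(z)=\sigma'(z)\lambda(z)$. Thus a unit whose net input is constant up to an infinitesimal obeys the ordinary chain rule. Any other unit contributes the direction $[z]$.

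### 3.3 The Lower Bound

Let $\mathcal N_f$ be independent. Let $\Lambda$ be the rational span of the $\ell_{h,s}$ with $l\le s\le T$. For $t\geq l$, let $\Lambda_t$ be the span of those with $s-d_h\ge t$. By (a) and (b), the map $\ell\mapsto[\ell]$ is injective on $\Lambda$.

Let $V_t$ be the $\mathbb T$-span of $X_{>t}$ and of all $\lambda(z_{s,i})$ with $s\ge t$. It contains $\nabla y_{s,i}$ for $s\ge t$ and $\nabla z_{s,i}$ for $s>t$.

**Lemma 3.5.** *Let $l\le t\le T$.*

*(i) $V_t$ is spanned by the $n$ vectors $\lambda(z_{t,i})$, by $X_{>t}$, and by $\dim U_{t+1}$ further vectors.*

*(ii) $\operatorname{st}V_t$ contains $X_{>t}$, $U_t$, and every $\ell\in\Lambda$ with $[\ell]\in U_{t+1}$.*

*(iii) $\operatorname{st}V_t$ contains $[\Lambda_t]$ and the vectors $\nabla f_s$ for $s\ge t$.*

*Proof.* (i) Go through the units at times after $t$ in order of evaluation. Suppose the current net input $z$ has the same class as a rational combination $z'$ of earlier net inputs in this list. By (d),

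$$\lambda(z)=\lambda(z')+\nabla z-\nabla z'.$$

The right side lies in the span of $X_{>t}$ and the preceding $\lambda$'s from time $t$ onward. So the span grows only at units with a new class, and there are $\dim U_{t+1}$ of these.

(ii) The inclusion of $X_{>t}$ is immediate, and that of $U_t$ follows from (c). If $[\ell]=[z']$ for a rational combination $z'$ of net inputs after time $t$, then $\ell\approx\nabla z'\in V_t$ by (a) and (b).

(iii) For $s\ge t$ we have $\nabla f_s\approx\nabla o_s\in V_t$. Now suppose $s-d_h\ge t$. Choose a coordinate of $\mathbf x_{s-d_h}$ on which $\zeta_{h,s}$ depends, and let $\partial$ be the derivative in that coordinate. Put $\alpha_j=\partial\zeta_{j,s}$.

Since $\sigma'=1-\sigma^2$, each $\partial^ko_s$ is a polynomial over $K$ in unit outputs at times $t,\dots,s$. Its gradient therefore lies in $V_t$. By (G2), (a) and (c), the space $\operatorname{st}V_t$ contains

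$$\nabla\partial^kf_s=\sum_{j=1}^Hc_j\alpha_j^k\,\sigma^{(k+1)}(\zeta_{j,s})\,[\ell_{j,s}]\qquad(k\ge1).$$

These vectors span all $[\ell_{j,s}]$ with $\alpha_j\ne0$. Otherwise some nontrivial combination of the corresponding functions $r\mapsto\sigma'(\zeta_{j,s}+\alpha_jr)$ would be constant. That contradicts Lemma 2.1, because independence and (G1) make the $\zeta_{j,s}$ distinct up to sign. In particular, $[\ell_{h,s}]\in\operatorname{st}V_t$. □

*Proof of the lower bound in Theorem 3.1.* By Lemma 3.2, it suffices to show that an ideal network has $n\ge H+\mu$. Define

$$W_t=U_t+[\Lambda_t],\qquad \Gamma_t=\{\ell\in\Lambda:[\ell]\in W_t\},\qquad \psi_s=\sum_h\ell_{h,s}\otimes c_h\sigma'(\zeta_{h,s})\in\Lambda\otimes_{\mathbb Q}\mathbb R .$$

Then $\nabla f_s$ is the image of $\psi_s$ under the injection $\Lambda\otimes\mathbb R\to R\otimes\mathbb R$. Let $\pi_t:\Lambda\otimes\mathbb R\to X/X_{>t}$ be the natural map, which keeps the part of a form up to time $t$. Put

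$$p_t=\dim\pi_t(\Gamma_{t+1}\otimes\mathbb R),\qquad q_t=\operatorname{rank}\{\psi_s:s\ge t\}\ \text{ modulo }\Gamma_t\otimes\mathbb R .$$

The forms whose class lies in $U_{t+1}$ have codimension at most $\dim W_{t+1}-\dim U_{t+1}$ in $\Gamma_{t+1}$. Counting the two summands of $\mathcal G$ separately, parts (ii) and (iii) of Lemma 3.5 give

$$\dim\operatorname{st}V_t\ge\big(a(T-t)+p_t-\dim W_{t+1}+\dim U_{t+1}\big)+\big(\dim W_t+q_t\big).$$

Comparing with part (i), we obtain

$$n\ \ge\ \dim W_t-\dim W_{t+1}+p_t+q_t\qquad(l\le t\le T).\tag{3}$$

We claim that $p_t+q_{t+1}\ge\mu$ for $l\le t\le T-l$. The left side is at least the dimension of the image under $\pi_t$ of the span of $\Gamma_{t+1}$ and the $\psi_s$ with $s>t$. This image contains the $\mathbf v_{h,s}$ with $s>d_h$, and also the vectors

$$\sum_hc_h\sigma'(\zeta_{h,t+s})\,\mathbf v_{h,s}\qquad(1\le s<l).$$

By (G1), the coefficients $c_h\sigma'(\zeta_{h,t+s})$ are algebraically independent over $C$, while the $\mathbf v_{h,s}$ have entries in $C$. So the rank is at least what we get from any other choice of coefficients, in particular from choosing one $\mathbf v_{h,s}$ for each $s$.

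Apply Rado's theorem modulo the span of the $\mathbf v_{h,s}$ with $s>d_h$. It shows that the dimension is at least $\min_S(|S|+\dim M(S))$. Lemma 3.1 proves the claim.

Now sum (3) over $l\le t\le T$. Since $W_{T+1}=0$ and $\dim W_l\ge\dim\Lambda_l\ge H(T-2l+1)$,

$$n(T-l+1)\ge(H+\mu)(T-2l+1).$$

If $n\le H+\mu-1$, this forces $T-l+1\le(H+\mu)l$, contrary to the choice of $T$. □

The summation over time is what handles information hidden in functional units. Such information may lower the cost at one step of (3), but the telescoping term charges for it at other steps.

### 3.4 Functional Units and Memory Units

We return to single-layer RNNs with time-independent weights. If either theorem below failed for some $\eta$, transfer would give an ideal network of this kind, with $Q=[-1,1]^m$, that violates it. So it suffices to prove the conclusions for such networks, with $\approx$ in place of closeness within $\eta$.

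**Theorem 3.2.** *Suppose $\mathbf w_{1,0},\dots,\mathbf w_{H,0}$ are nonzero and distinct up to sign. For all $n,T$ and $\eta>0$ there is an $\epsilon>0$ with the following property. Let an RNN with $n$ units have error at most $\epsilon$ on all sequences of length $T$. Then for every sequence, every $t\le T$ and every $h$, there are a unit $i$ and a sign such that*

$$\|\mathbf A_i\mp\mathbf w_{h,0}\|\le\eta,\qquad |z_{t,i}\mp\zeta_{h,t}|\le\eta .$$

*Proof.* Fix the items before time $t$. Choose a real $\mathbf e\in[-1,1]^a$ such that the numbers $\mathbf w_{h,0}^{\mathsf T}\mathbf e$ are nonzero and distinct up to sign. Require also that $\mathbf A_i^{\mathsf T}\mathbf e\approx\pm\mathbf w_{h,0}^{\mathsf T}\mathbf e$ holds only if $\mathbf A_i\approx\pm\mathbf w_{h,0}$. Both conditions exclude only finitely many hyperplanes.

Set $\mathbf x_t=r\mathbf e$ with real $r\in[0,1]$. Each unit contributes a term $\gamma\,\sigma(\alpha r+\omega)$ to $o_t$, with $\gamma,\alpha,\omega\in\mathbb T$. We compute its constant coefficient as a function of $r$ from (1) and (2).

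- If $\alpha$ and $\omega$ are bounded, it is a finite combination of the $\sigma^{(k)}(\alpha_\circ r+\omega_\circ)$ with polynomial coefficients. It is a polynomial when $\alpha_\circ=0$.
- If $\alpha$ is bounded and $\omega$ is infinite, it is a finite combination of functions $r^je^{2k\alpha_\circ r}$ with $k\in\mathbb Z$, so it is entire.
- If $\alpha$ is infinite, restrict $r$ to a subinterval on which $\alpha r+\omega$ is infinite and of constant sign. Apart from $\pm\gamma$, the expansion has only monomials $e^{2kr\alpha_>}\mathfrak m$ with $k\ne0$, where $\mathfrak m$ ranges over a countable set independent of $r$. For all but countably many $r$, none of these equals $1$. The constant coefficient is then $\pm\gamma_\circ$.

For uncountably many $r$, the sum of these functions and a constant equals the standard part of $f_t$. The equality is therefore an identity of meromorphic functions.

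By Lemma 2.1, for each $h$ some unit of the first kind has, up to a common sign, the same standard slope and offset as $\zeta_{h,t}$. Our choice of $\mathbf e$ gives $\mathbf A_i\approx\pm\mathbf w_{h,0}$. Hence $z_{t,i}\approx\pm\zeta_{h,t}$ for every $\mathbf x_t$. □

**Theorem 3.3.** *Let $\mathcal N_f$ be fully independent, so that $n^\star=H+\rho$. For every sufficiently large $T$ and every $\eta>0$, there is an $\epsilon>0$ with the following property. Let an RNN with exactly $H+\rho$ units have error at most $\epsilon$ on all sequences of length $T$. After renumbering its units and changing their signs:*

1. *For $h\le H$, we have $\|\mathbf A_h-\mathbf w_{h,0}\|\le\eta$ and $|\gamma_h-c_h|\le\eta$. Also $|z_{t,h}-\zeta_{h,t}|\le\eta$ on every sequence and for every $t\le T$.*
2. *For $i>H$, we have $\|\mathbf A_i\|\le\eta$.*
3. *For $h\le H$ and all $i$, we have $|B_{ih}|\le\eta$.*
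4. *If $l\ge2$, some entry of $\mathbf B$ exceeds $1/\eta$ in absolute value.*

So the first $H$ units compute the feedforward hidden layer and, in the limit, feed nothing back. The contribution of the past to their net inputs comes from the $\rho$ low-gain units.

*Proof.* Let $L_t$ be the rational span of $\ell_{1,t},\dots,\ell_{H,t}$. By full independence, a member of $L_t$ is determined by its coefficient on the first coordinate of $\mathbf x_t$. By Theorem 3.2, $[L_t]$ lies in the span of the classes of the units at time $t$.

*Step 1: a long interval without extra classes.* For $l\le t\le T-l$ we have $W_t=U_t$ and $p_t\ge\rho$. Thus (3) gives $\dim U_t-\dim U_{t+1}\le H$. At the other times this difference is at most $n$. Consequently $\dim U'_T=\dim U_1\le HT+2ln$.

If $\ell\in L_t$ and $[\ell]\in U'_{t-1}$, then (a), (b) and (e) give $\ell\in X_{\le t-1}$, so $\ell=0$. Therefore

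$$U'_t\supseteq U'_{t-1}\oplus[L_t],$$

and the inclusion is strict at no more than $2ln$ times. For large $T$, we can choose $t_0\ge l$ and $t_1>t_0+(n+2)l$ such that equality holds throughout $t_0<t\le t_1$.

*Step 2: a time at which all bounds are tight.* Discard the times after $t_1$, and work modulo the span of $X_{\le t_0}$ and $U'_{t_0}$. By (e), the gradients of all units up to time $t_0$ vanish in this quotient. Properties (a)–(d) therefore remain true, with classes taken modulo $U'_{t_0}$. So do parts (i) and (ii) of Lemma 3.5, with $t_1$ in place of $T$, since their proofs use nothing else.

In the quotient, the class of a unit at time $t$ is $[\ell]$ for a unique $\ell\in L_{t_0+1}\oplus\dots\oplus L_t$. Redefine $\Gamma_t$ as the span of these forms for the units at times $t,\dots,t_1$, and define $p_t$ from $\Gamma_{t+1}$ as before. The space $\Gamma_t$ contains $L_t\oplus\dots\oplus L_{t_1}$; let $e_t\ge0$ be the codimension. For $t_0+l\le t\le t_1-l$,

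$$n+a(t_1-t)+\dim\Gamma_{t+1}\ \ge\ \dim V_t\ \ge\ \dim\operatorname{st}V_t\ \ge\ a(t_1-t)+p_t+\dim\Gamma_t .\tag{4}$$

Hence $e_{t+1}-e_t\ge p_t-\rho\ge0$. Also $e_{t_1-l+1}\le nl$. So there is a $t$ with $t_0+l\le t<t_1-l$ and $e_{t+2}=e_{t+1}$. Fix this $t$. At time $t+1$, equality holds throughout (4), and $p_{t+1}=\rho$.

The $\ell_{h,s}$ with $s\ge t+2$ already account for rank $\rho$. So no form in $\Gamma_{t+2}$ involves an item $\mathbf x_{s'}$ with $t_0<s'\le t+2-l$. By full independence, a form with a nonzero component in $L_s$ involves the item at time $\max\{t_0+1,s-l+1\}$. Thus the forms in $\Gamma_{t+2}$ have no component in $L_s$ for $s\le t+1$.

It follows that $e_{t+2}=0$, and so $e_{t+1}=e_t=0$. The classes at time $t$ therefore lie in $[L_t]$, and those at time $t+1$ lie in $[L_{t+1}]$.

Write $[z_{t,i}]=[\ell_i]$ with $\ell_i\in L_t$. Then $\nabla z_{t,i}\approx\ell_i$. By (e), the $\mathbf x_t$-component of $\nabla z_{t,i}$ is $\mathbf A_i$. So $\mathbf A_i\approx\mathbf 0$ for every $i$ in the set $I=\{i:\ell_i=0\}$.

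*Step 3: $|I|\ge\rho$.* Let $\varphi$ be a real functional on $\mathcal G$ that vanishes on $X$, on $U'_{t-1}$ and on $[L_s]$ for $t<s\le t_1$. On $[L_t]$, let it return the coefficient of the first coordinate of $\mathbf x_t$. Such a functional exists by Step 1.

Put $D=\varphi\circ\nabla$ and $\alpha_i=\varphi([\ell_i])\in C$. Then $\alpha_i\ne0$ for $i\notin I$. By (e) and (c),

$$Dz_{t,i}=0,\qquad Dy_{t,i}=\alpha_i(1-y_{t,i}^2).\tag{5}$$

We next find $\rho+a$ affine functions of $(\mathbf x_{t+1},\mathbf y_t)$ over $K$ with independent gradients. The classes at time $t+1$ span a space of dimension $H$. So $\rho$ independent rational combinations of the $z_{t+1,i}$ have class zero. Their gradients lie in $V_{t+1}$ by (d). They are independent, because equality in (4) makes the $\lambda(z_{t+1,i})$ independent.

For the other $a$ functions, note that $\operatorname{st}V_{t+1}$ is spanned by $X_{>t+1}$, $\Gamma_{t+2}$ and $[\Gamma_{t+1}]$. Adding the forms $\ell_{h,t+1}$ and the coordinates of $\mathbf x_{t+1}$ raises the dimension of its $X$-part by $a$, from $\rho+a(t_1-t-1)$ to $\rho+a(t_1-t)$. Choose $a$ of these forms that achieve the increase. Each is the standard part of the gradient of an input coordinate or, by Theorem 3.2, of some $\pm z_{t+1,i}$.

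Add these $a$ gradients to $V_{t+1}$, obtaining $V'$. By counting dimensions, $\operatorname{st}V'$ is spanned by $\operatorname{st}V_{t+1}$ and the chosen forms. So our $\rho+a$ gradients are independent, and $\varphi$ vanishes on $\operatorname{st}V'$.

Suppose $|I|<\rho$. Then some nontrivial $K$-combination of the $\rho+a$ functions has no terms in $\mathbf x_{t+1}$ or in the units of $I$. It has the form

$$g=\kappa_0+\sum_{i\notin I}\kappa_iy_{t,i},\qquad 0\ne\nabla g\in V'.$$

Let $\mathfrak n$ be the largest monomial in $\nabla g$. Since $\varphi$ vanishes on $\operatorname{st}V'$, the quotient $Dg/\mathfrak n$ is infinitesimal. By (a), so is $D^kg/\mathfrak n$ for every $k\ge1$.

For real $r$, expand by (2):

$$\kappa_0+\sum_{i\notin I}\kappa_i\,\sigma(z_{t,i}+\alpha_ir)=\kappa'+\sum_{\mathfrak m}G_{\mathfrak m}(r)\,\mathfrak m .$$

Here $\kappa'\in K$ collects $\kappa_0$ and the terms $\pm\kappa_i$ from units with infinite net input. Each $G_{\mathfrak m}$ is a finite combination of functions $\sigma^{(k)}(\alpha r+\omega)$ and $e^{\alpha r}$ with real $\alpha\ne0$. By Lemma 2.1 and the independence of exponentials, such a combination is constant only if it is zero.

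By (5), $D^kg=\sum_{\mathfrak m}G_{\mathfrak m}^{(k)}(0)\mathfrak m$ for $k\ge1$. So for $\mathfrak m\ge\mathfrak n$, the function $G_{\mathfrak m}$ is constant and hence zero. Thus all monomials of $g-\kappa'$ are smaller than $\mathfrak n$. By (a), the same holds for $\nabla g$, a contradiction.

*Step 4: the weights.* At least $\rho$ rows of $\mathbf A$ are infinitesimal. By Theorem 3.2, the other $H$ rows must be the $\pm\mathbf w_{h,0}$, up to infinitesimals. Renumber and change signs accordingly. Theorem 3.2 now gives $z_{s,h}\approx\zeta_{h,s}$ at all times and for all inputs.

Define $D_h$ like $D$, using the functional on $[L_t]$ that takes the value $1$ on $[\ell_{h,t}]$ and $0$ on the other $[\ell_{j,t}]$. Then $D_hy_{t,i}=0$ for $i\ne h$, and $D_hy_{t,h}\approx\sigma'(\zeta_{h,t})$, a positive real.

Each $\nabla z_{t+1,i}$ is infinitesimally close to a linear form, so $B_{ih}D_hy_{t,h}=D_hz_{t+1,i}\approx0$. Thus $B_{ih}\approx0$. Likewise, $D_ho_t\approx D_hf_t$ gives $\gamma_h\approx c_h$.

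Finally, suppose that $\mathbf B$ is bounded. Changing $\mathbf x_t$ then changes $z_{t+1,h}$ only infinitesimally. For $l\ge2$, this contradicts $z_{t+1,h}\approx\zeta_{h,t+1}$ and $\mathbf w_{h,1}\ne\mathbf 0$. □

## 4 Assessment on Specific Networks

**Fully connected networks.** The rows $\mathbf v_{h,s}$ form a block Hankel matrix with $(l-1)\times(l-1)$ blocks of size $H\times a$. The weights on the oldest item fill its antidiagonal, with zeros below. If that block has full rank, then $\rho=(l-1)\min\{H,a\}$. For almost all weights, therefore,

$$n^\star=H+(l-1)\min\{H,a\}.$$

The architecture in the experiment of [Sperduti, 2015] has $H=10$, $a=12$ and $l=159$. On real-valued sequences, almost every network with this architecture needs exactly 1,590 recurrent units.

**The 1-time-step property.** Suppose each hidden unit reads a single item, and let $t^\star=1+\max_hd_h$ be the timespan. A unit of largest delay shows that $\dim M_k\ge t^\star-1-k$, and $M_{t^\star-1}=0$. Thus $\mu=t^\star-1$. An independent network of this kind has $n^\star=H+t^\star-1$, whereas the bound in [Sperduti, 2015] is quadratic in $H$.

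**Independence cannot be dropped.** For $a=1$, the network $f_t=\sum_{j<l}\sigma(x_{t-j})$ has $H+\mu=2l-1$. Yet one tanh unit and $l-1$ linear units reproduce it.

**Minimality cannot be dropped.** In a slightly larger RNN, the memory can be stored in saturated units whose input weights stay away from zero.

**Proposition 4.1.** *Let $\mathcal N_f$ be fully independent. For all $T$ and $\epsilon>0$, some RNN with $n^\star+H+2a+3$ units has error at most $\epsilon$ on all sequences of length $T$, and all but $H+a+1$ of its units have gain at least $\min\{1/4,\min_h\|\mathbf w_{h,0}\|\}$.*

*Proof.* Write the linear memory of Section 3.1 as $\mathbf m_t=\mathbf F\mathbf m_{t-1}+\mathbf J\mathbf x_t$. It contributes $\mathbf N\mathbf m_{t-1}$ to the $H$ net inputs, for some matrix $\mathbf N$.

As $\beta\to\infty$ and $\delta\to0$,

$$\frac{e^{2\beta}}{4\delta}\Big(\sigma\big(\tfrac z2-\beta+\delta v\big)-\sigma\big(\tfrac z2-\beta\big)\Big)\longrightarrow v\,e^z$$

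uniformly on bounded sets. So $k+1$ units can represent the product of a $k$-dimensional vector with $e^z$, when both the vector and $z$ are affine in the current input and previous state.

Let $s_t$ be the first coordinate of $\mathbf x_t$, and put $\tilde{\mathbf m}_t=e^{s_t}\mathbf m_t$. At time $t$, represent:

- $\mathbf x_t$, with $a$ low-gain units;
- $e^{s_t}\mathbf x_t$, with $a+1$ units;
- $e^{s_t-s_{t-1}}\mathbf F\tilde{\mathbf m}_{t-1}$, with $\rho+1$ units;
- $e^{-s_{t-1}}\mathbf N\mathbf F\tilde{\mathbf m}_{t-1}$, with $H+1$ units.

The second and third groups determine $\tilde{\mathbf m}_t$ linearly. The first and fourth determine $\mathbf N\mathbf m_t$ linearly, and this feeds $H$ functional units at the next step. Starting from $\mathbf y_0=\mathbf 0$, the outputs converge uniformly for $t\le T$. The gains in the second and third groups tend to $1/2$, and the functional units have gains $\|\mathbf w_{h,0}\|$. □

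## 5 Conclusions

For independent tanh networks on real-valued sequences, the costs of function and memory add exactly. Stacking layers, varying the weights in time and letting them diverge do not save a single unit. For fully independent networks, every sufficiently accurate single-layer RNN of minimal size separates the two components, and its input weights show which units belong to each. This supports architectures and training procedures that build the separation in from the start. Proposition 4.1 shows that reading a unit's role from its input weights is unreliable once spare units are available.

The results have two main limits. The lower bound concerns inputs that fill a set of positive volume, so it does not apply to a fixed training set or a finite alphabet. The proofs also give no explicit value for $\epsilon$. Determining how the error depends on the number of missing units, and finding the exact size for rationally dependent weights, remain open.
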